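# Flow Bounds and Load-Indexed Bounds for the Symmetric Heterogeneous Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaman's strongest flow formulation of the heterogeneous vehicle routing problem has one flow for each vehicle type. We ask how much is gained by disaggregating once more, by the load of the vehicle. The linear programming bound of the resulting pseudo-polynomial formulation is the $q$-route bound without cycle elimination. For an unlimited fleet and symmetric distances that satisfy the triangle inequality, we prove that this bound is at most twice the flow bound. For unit demands the factor is $e/(e-1)$. Both factors persist when the same valid inequalities in the arc and assignment variables are added to the two formulations, provided that they are in a monotone and symmetric form. Every such inequality can be strengthened to this form. Both factors are best possible, with or without rounded capacity inequalities.

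**Key words.** Heterogeneous vehicle routing problem – Flow formulation – $q$-routes – Disaggregation – Worst-case analysis

## 1. Introduction

In the heterogeneous vehicle routing problem (*HVRP*), nodes with known demands are served by trips that leave an origin and return to it. Each trip is assigned a vehicle type, which determines its capacity and its cost. Any number of vehicles of each type may be used. Every demand node must lie on exactly one trip, and the total cost is to be minimized.

Yaman [18] obtains strong formulations of this problem by disaggregating variables by vehicle type. Her formulation $HVRP_5$ models capacities with a single flow, in the manner of Gavish and Graves [9]. Her formulation $HVRP_6$ uses one flow for each type. On her larger test instances, this step reduces the average gap from 5.33% to 2.68%.

One can go on and index each arc variable also by the load on board. We call the result $HVRP_7$. Formulations of this kind are studied by Godinho et al. [10] for unit demands and by Pessoa et al. [17] for the *HVRP*. Their size is pseudo-polynomial. Their linear programming (LP) bound is that of set partitioning over the $q$-routes of Christofides et al. [6], with no cycles forbidden. Column generation methods start from this relaxation and strengthen it by cuts or by cycle elimination (see [5], [8], [16], and [17]). Yarkony et al. [19] recently showed how to recover bounds of this kind from smaller networks.

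The known comparisons between flow and route relaxations are mainly dominance results. Gouveia [11] shows that the flow formulation projects onto the generalized large multistar inequalities, and Yaman [18] extends this to several types. Letchford and Salazar-González [13] show that set partitioning implies these inequalities even when routes may repeat nodes. Further comparisons are given in [7], [14], and [15]. To our knowledge, the largest possible ratio between the two bounds has not been determined, even for one vehicle type.

We determine this ratio for symmetric distances that satisfy the triangle inequality. Let $LP_i$ be the LP bound of $HVRP_i$. A simple example shows that $LP_6/LP_5$ is unbounded. In contrast, we prove that

$$\sup\frac{LP_7}{LP_6}=2\quad\text{for arbitrary demands,}\qquad \sup\frac{LP_7}{LP_6}=\frac{e}{e-1}\approx1.582\quad\text{for unit demands.}$$

The second constant is also the limit of the worst-case ratio when demands are unequal but small compared with the capacities. The upper bounds hold for any number of types, and the distances may depend on the type.

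In practice both formulations are used with cutting planes. Our upper bounds remain true when the same valid inequalities in the arc and assignment variables are added on both sides, once they are put in the form described in Section 3.1. The subtour elimination and covering inequalities of [18] already have this form. So the result also limits what $q$-routes without cycle elimination can add to the root bound of a branch and cut method based on $HVRP_6$.

The closest earlier technique is the tour partitioning of Haimovich and Rinnooy Kan [12] and Altinkemer and Gavish [1]. Its use with LP bounds is discussed by Blauth et al. [4, Section 7]. Applied to Euler tours of a fractional solution, it leads to the factor 3, and to the factor 2 for unit demands. We argue in the dual instead. We rewrite the flow constraints as a condition on an orientation of the edges. Multipliers for this condition are then obtained by averaging the value function of the $q$-route recursion of [6] over the load. A uniform average gives the factor 2, and an exponentially weighted average gives $e/(e-1)$.

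Section 2 fixes the notation. Section 3 gives the formulations and states the main theorem, which is proved in Section 4. Section 5 shows that the constants are best possible. Section 6 discusses the limits of the result.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be the set of demand nodes and let $0$ be the origin. The demands $q_i$, $i\in N$, are positive integers, and $q_0=0$. We write $q(S)=\sum_{i\in S}q_i$.

Each type $k\in K$ has a positive integer capacity $Q_k$ and a fixed cost $FC_k\ge0$. It can serve the nodes of $N_k=\{i\in N:q_i\le Q_k\}$, and every demand node belongs to some $N_k$. Its arc set is

$$A_k=\{(i,j): i,j\in N_k\cup\{0\},\ i\ne j,\ q_i+q_j\le Q_k\}.$$

An arc or edge is *inner* if both of its ends are demand nodes. Sums run only over arcs and edges that exist.

Type $k$ pays $d_{ijk}\ge0$ to travel from $i$ to $j$. **Throughout the paper, the distances of each type are symmetric and satisfy the triangle inequality.** We divide the fixed cost equally between the first and the last arc of a trip. Thus $c_{ijk}=d_{ijk}$ on inner arcs and $c_{0jk}=c_{j0k}=d_{0jk}+FC_k/2$.

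A *$q$-route* of type $k$ is a sequence $(0,i_1,\dots,i_m,0)$ with $m\ge1$ and $i_1,\dots,i_m\in N_k$, such that consecutive nodes are different and $\sum_{t=1}^m q_{i_t}\le Q_k$. A node may be visited several times. Visits and arcs are always counted with multiplicity.

## 3. Formulations

The variable $y_{ijk}$ is 1 if a vehicle of type $k$ uses arc $(i,j)\in A_k$. The variable $z_{jk}$ is 1 if type $k$ serves node $j\in N_k$. In the notation of [18], $y_{j0k}=a_{jk}$ and $z_{jk}=a_{jk}+b_{jk}$. We only need the LP relaxations, so all variables are continuous and nonnegative. The three formulations have the following common part:

$$\min\ \sum_{k\in K}\sum_{(i,j)\in A_k}c_{ijk}y_{ijk}\tag{1}$$

$$\text{s.t.}\quad\sum_{k:\,j\in N_k}z_{jk}=1\qquad\forall j\in N\tag{2}$$

$$\sum_i y_{ijk}=\sum_i y_{jik}=z_{jk}\qquad\forall k\in K,\ j\in N_k.\tag{3}$$

Let $D$ be the set of nonnegative vectors $(y,z)$ that satisfy (2) and (3).

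Formulation $HVRP_6$ adds flows $g_{ijk}$, with $g_{i0k}=0$, and the constraints

$$\sum_i g_{ijk}-\sum_i g_{jik}=q_jz_{jk}\qquad\forall k\in K,\ j\in N_k\tag{4}$$

$$q_jy_{ijk}\le g_{ijk}\le(Q_k-q_i)y_{ijk}\qquad\forall k\in K,\ (i,j)\in A_k.\tag{5}$$

Formulation $HVRP_5$ keeps only the sums of (4) and of (5) over $k$, with one variable $f_{ij}$ in place of $\sum_kg_{ijk}$.

We use the following projection result [18, Lemma 3]. For $(y,z)\in D$, a flow $g$ satisfying (4) and (5) exists if and only if the generalized large multistar inequalities

$$\sum_{i\notin S,\,j\in S}(Q_k-q_i)y_{ijk}\ \ge\ \sum_{j\in S}q_jz_{jk}+\sum_{i\in S,\,j\notin S}q_jy_{ijk}\tag{6}$$

hold for all $k\in K$ and $S\subseteq N_k$. The origin is one of the nodes outside $S$.

Formulation $HVRP_7$ has a variable $y^l_{ijk}$ for a vehicle of type $k$ that uses arc $(i,j)$ with load $l$. Here $l\in\{q_j,\dots,Q_k-q_i\}$ if $j\neq0$, and $l=0$ if $j=0$. It adds to (1)–(3) the constraints

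$$y_{ijk}=\sum_l y^l_{ijk}\qquad\forall k\in K,\ (i,j)\in A_k\tag{7}$$

$$\sum_i y^l_{ijk}=\sum_i y^{l-q_j}_{jik}\qquad\forall k\in K,\ j\in N_k,\ l=q_j,\dots,Q_k.\tag{8}$$

Constraints (8) conserve flow in an acyclic network whose source-sink paths are the $q$-routes. Hence $(y,z)\in D$ extends to a solution of (7) and (8) exactly when, for each $k$, the vector $(y_{ijk})$ is a nonnegative combination of $q$-routes of type $k$.

### 3.1. Valid Inequalities

Let $P\subseteq D$ be a polyhedron that contains the vectors of all feasible solutions of the *HVRP*. We call $P$ *admissible* if it has two properties.

- *Symmetry.* Reversing all arcs maps $P$ into itself.
- *Monotonicity.* If $(y,z)\in P$, $(y',z)\in D$ and $y'\le y$ on all inner arcs, then $(y',z)\in P$.

The set $D$ is admissible. So is its subset $P^*$ defined by the subtour elimination, or rounded capacity, inequalities

$$\sum_{k\in K}\sum_{i,j\in S}y_{ijk}\le|S|-\left\lceil\frac{q(S)}{\max_kQ_k}\right\rceil\qquad\forall S\subseteq N.\tag{9}$$

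One may also add the type-dependent subtour inequalities (28) and (29) of [18]. The same is true of the covering inequalities (24) of [18], because the number of trips of type $k$ equals $\sum_jz_{jk}-\sum_{i,j\in N}y_{ijk}$. Any other valid inequality can be included after a strengthening.

**Proposition 1.** *Every valid inequality in $(y,z)$ is implied, on $D$, by a pair of valid inequalities that define an admissible polyhedron.*

*Proof.* Use (3) to eliminate the arcs at the origin, and write the inequality with the sign $\le$. Replace every negative coefficient of an inner arc by zero. The new inequality implies the old one.

To see that it is valid, take a feasible solution and split its trips at all arcs that had a negative coefficient, keeping the vehicle types. The result is feasible and has the same $z$. The old inequality for this solution is the new inequality for the original solution.

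The inequality obtained by reversing all arcs is valid too. The two inequalities together define a symmetric and monotone set. $\square$

Finite intersections of admissible polyhedra are admissible.

### 3.2. Linear Programming Relaxations

Let $LP_i(P)$ be the LP bound of $HVRP_i$ with the added requirement $(y,z)\in P$, so that $LP_i=LP_i(D)$. We first note that disaggregation by type can gain an arbitrarily large factor.

**Proposition 2.** *For every $n\ge5$, there is an instance with two types and unit demands in which $LP_5\le4/(n-2)$ and $LP_6\ge4/3$.*

*Proof.* Place nodes 1 and 2 at a common point at distance 1 from the origin, and place all other nodes at the origin. Let $Q_1=FC_1=n$, $Q_2=3$ and $FC_2=0$. Put $\epsilon=1/(n-2)\le 1/3$.

For type 1, give value $\epsilon$ to the arcs $(3,1),(1,3),(4,2),(2,4)$ and value $1-\epsilon$ to $(1,2),(2,1)$. For type 2, give the arcs $(0,j),(j,0)$ value $1-\epsilon$ for $j=3,4$ and value 1 for $j\ge5$. Take the flows

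$$f_{03}=f_{04}=2,\quad f_{31}=f_{42}=1+\epsilon,\quad f_{13}=f_{24}=\epsilon,\quad f_{12}=f_{21}=1-\epsilon,$$

and $f_{0j}=1$ for $j\ge5$. This is feasible for the relaxation of $HVRP_5$ and costs $4\epsilon$.

In $HVRP_6$, inequality (6) for type 1 and $S=N$ shows that the fixed cost is at least $z_{11}+z_{21}$. For type 2 and $S=\{1,2\}$, it shows that this type travels at least $\frac23(z_{12}+z_{22})$. By (2), the total is at least $4/3$. $\square$

Disaggregation by load behaves differently.

**Theorem 1.** *Suppose that the distances of each type are symmetric and satisfy the triangle inequality. For every admissible $P$,*

$$LP_6(P)\le LP_7(P)\le C\cdot LP_6(P),$$

*where*

*(a) $C=2$ for arbitrary demands;*

*(b) $C=e/(e-1)$ if all demands equal 1;*

*(c) $C=1/(1-e^{-(1-3\delta)})$ if $q_i\le\delta Q_k$ for all $k\in K$ and $i\in N_k$, where $\delta<1/3$.*

The first inequality is the known dominance. It follows by setting $g_{ijk}=\sum_l l\,y^l_{ijk}$. The next section proves the second.

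## 4. From Flows to $q$-Routes

We treat each type separately. In this section we fix $k$, drop it from the notation, and write $N$ for $N_k$. Let $r_j=c_{0j}$ and $r_0=0$. Besides symmetry, the only property of the costs that we use is

$$|r_i-r_j|\le c_{ij}\qquad\forall(i,j)\in A.\tag{10}$$

### 4.1. Orientations

Let $x\ge0$ assign a value $x_{ij}=x_{ji}$ to each edge $\{i,j\}$ with $(i,j)\in A$. Put $z_j=\frac12\sum_ix_{ij}$ and $c(x)=\sum_{\{i,j\}}c_{ij}x_{ij}$.

An *orientation* of $x$ is a vector $w\ge0$ on the arcs $(i,j)\in A$ with $j\ne0$, such that $w_{0j}=x_{0j}$ and $w_{ij}+w_{ji}=x_{ij}$ on inner edges. We call it *good* if

$$\sum_i(Q-q_i-q_j)w_{ij}\ \ge\ (Q-q_j)z_j\qquad\forall j\in N.\tag{11}$$

**Lemma 1.** *If $(y,z,g)$ satisfies (3)–(5), then $x_{ij}=y_{ij}+y_{ji}$ has a good orientation. Conversely, if $x$ has a good orientation, then $y_{ij}=x_{ij}/2$ satisfies (3) and (6).*

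*Proof.* By (5), we can write $y_{ij}=\alpha_{ij}+\beta_{ij}$ and $g_{ij}=(Q-q_i)\alpha_{ij}+q_j\beta_{ij}$ with $\alpha,\beta\ge0$. Using (3),

$$\sum_ig_{ij}=q_jz_j+\sum_i(Q-q_i-q_j)\alpha_{ij},\qquad\sum_ig_{ji}=(Q-q_j)z_j-\sum_i(Q-q_i-q_j)\beta_{ji}.$$

So (4) becomes $\sum_i(Q-q_i-q_j)(\alpha_{ij}+\beta_{ji})=(Q-q_j)z_j$. Set $w_{ij}=\alpha_{ij}+\beta_{ji}$ on inner arcs and $w_{0j}=x_{0j}\ge\alpha_{0j}+\beta_{j0}$. This is a good orientation.

For the converse, (3) is clear. Sum (11) over $j\in S$ to get

$$\sum_{j\in S}(Q-q_j)z_j\le\sum_{\{i,j\}\cap S\ne\emptyset}(Q-q_i-q_j)x_{ij}=\sum_{j\in S}(Q-2q_j)z_j+\frac12\sum_{i\notin S,\,j\in S}(Q-2q_i)x_{ij}.$$

The equality uses $Q-q_i-q_j=(Q/2-q_i)+(Q/2-q_j)$. Hence

$$\sum_{i\notin S,\,j\in S}(Q-2q_i)x_{ij}\ge2\sum_{j\in S}q_jz_j,\tag{12}$$

which is (6) for $y=x/2$. $\square$

This change of variables is related to the two-commodity formulation of Baldacci et al. [2]. It shows in passing that, for symmetric distances, $LP_6$ is the value of an LP with at most $n(|K|+1)$ rows.

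Define $\theta_{ij}=2q_i/(Q-q_j)$ on inner arcs and $\theta_{0j}=0$. The weight entering $j$ and the weight leaving $j$ add up to $2z_j$. So a good orientation satisfies

$$\sum_{i\in N}w_{ji}\ \le\ \sum_i(1-\theta_{ij})w_{ij}\qquad\forall j\in N.\tag{13}$$

For $q_j<Q$ this is a rearrangement of (11). For $q_j=Q$ it is trivial, since no inner edge meets $j$.

For unit demands and $Q\ge 3$, (13) says that weight arriving on an inner arc is passed on with a factor of at most $1-2/(Q-1)$. Informally, the flow formulation replaces the two halves of a trip by walks of geometrically distributed length. This is the source of the constant $e$.

### 4.2. Dual Solutions

The following theorem produces $q$-routes that use no inner edge more than $x$ does. This is what preserves the valid inequalities.

**Theorem 2.** *Let $x$ have a good orientation, and let $\kappa=C-1$, with $C$ as in a case of Theorem 1 that applies to the demands. Then some nonnegative combination of $q$-routes visits each $j\in N$ with total weight $z_j$ and has an edge vector $x'$ such that $x'\le x$ on inner edges and*

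$$c(x')\le c(x)+\kappa\sum_{\{i,j\}}|r_i-r_j|\,x_{ij}.\tag{14}$$

*Proof of Theorem 1 from Theorem 2.* Take an optimal solution $(y,z,g)$ for $LP_6(P)$. For each type, apply Lemma 1 and Theorem 2, and run each $q$-route with half of its weight in each direction. This gives a solution $(y',z)$ of the relaxation of $HVRP_7$.

Let $\bar y$ be the average of $y$ and its reversal. By symmetry and convexity, $(\bar y,z)\in P$. On inner arcs $y'\le\bar y$, so $(y',z)\in P$ by monotonicity. By (10) and (14), its cost is at most $C\cdot LP_6(P)$. $\square$

We now prove Theorem 2. Consider the LP that minimizes $c(x')$ over nonnegative combinations of $q$-routes with visit weights $z$ and with $x'\le x$ on inner edges. It is feasible, as the routes $(0,j,0)$ show.

Its dual has a free price $p_j$ for each demand node and a penalty $\lambda_{ij}\ge0$ for each inner edge. Put $\bar c=c+\lambda$, with $\lambda_{0j}=0$. The dual maximizes $\sum_jp_jz_j-\sum_{\{i,j\}}\lambda_{ij}x_{ij}$. Its constraints say that the total price of the visits of any $q$-route is at most the $\bar c$-cost of that route.

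**Lemma 2.** *The dual has an optimal solution with $p\ge0$.*

*Proof.* Take an optimal solution and let $p_j^-=\max\{-p_j,0\}$. Add $p_j^-$ to each $p_j$, and add $(p_i^-+p_j^-)/2$ to $\lambda_{ij}$ on each inner edge. The objective changes by $\sum_jp_j^-x_{0j}/2\ge0$.

We check the new constraints by induction on the number of visits. They hold for routes with one visit, since $r\ge0$. Consider a longer route. If its first and last demand nodes had nonnegative prices, both sides of its constraint rise by the same amount. Otherwise, delete a first or last visit whose price was negative. Its new price is zero, and by (10) the deletion does not increase the new cost. So the constraint follows from that of the shorter route. $\square$

Fix such a solution and put $p_0=0$. Define the *surplus* of an edge by

$$s_{ij}=\frac{p_i+p_j}{2}-\bar c_{ij}.$$

The dual objective equals $c(x)+\sum_{\{i,j\}}s_{ij}x_{ij}$. By LP duality, Theorem 2 follows once we prove

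$$\sum_{\{i,j\}}s_{ij}x_{ij}\le\kappa\sum_{\{i,j\}}|r_i-r_j|\,x_{ij}.\tag{15}$$

The dual constraints say that the total surplus of each $q$-route is at most zero.

For $j\in N$ and real $L\ge0$, consider the walks $(0,i_1,\dots,i_m)$ along arcs of $A$ with $i_1,\dots,i_m\in N$, $i_m=j$ and $\sum_{t<m}q_{i_t}\le L$. There are finitely many, and $(0,j)$ is one of them. Let $U_j(L)$ be the negative of the largest total surplus of such a walk. Then $U_j$ is a nonincreasing step function.

**Lemma 3.** *For every $j\in N$ and $L,L'\ge0$,*

$$U_j(L)\le U_j(0)=-s_{0j}\le r_j,\tag{16}$$

$$U_j(L)+U_j(L')\ge0\quad\text{if }L+L'\le Q-q_j.\tag{17}$$

*For every inner arc $(i,j)$ and $L,L'\ge0$,*

$$U_j(L+q_i)\le U_i(L)-s_{ij},\tag{18}$$

$$U_j(L)+U_j(L')\ge2s_{ij}\quad\text{if }L+L'\le Q-2q_j-q_i,\tag{19}$$

$$s_{ij}\le r_j.\tag{20}$$

*Proof.* For $L=0$ the only walk is $(0,j)$, and $-s_{0j}=r_j-p_j/2$. This gives (16). For (17), follow one optimal walk to $j$ and return along the other. The result is a $q$-route. For (18), extend an optimal walk to $i$ by the arc $(i,j)$.

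By (18) for the arc $(j,i)$, the left side of (19) is at least $U_i(L+q_j)+U_i(L'+q_j)+2s_{ij}$. Now (17) for node $i$ gives (19).

Finally, the route $(0,i,j,0)$ and (10) give $p_i+p_j\le r_i+\bar c_{ij}+r_j\le2r_j+2\bar c_{ij}$. This is (20). $\square$

The next lemma reduces (15) to the choice of one number for each node. We write $a^+=\max\{a,0\}$.

**Lemma 4.** *Let $\chi_j$, $j\in N$, be real numbers and put $\psi_j=\kappa r_j+\chi_j$. Suppose that*

$$\psi_j\ge0\quad\text{and}\quad\chi_j\le U_j(0)\qquad\forall j\in N,\tag{21}$$

$$s_{ij}+\chi_j-\chi_i\le\theta_{ij}\psi_j+2\kappa(r_i-r_j)^+\qquad\text{for all inner arcs }(i,j).\tag{22}$$

*Then (15) holds.*

*Proof.* Let $w$ be a good orientation of $x$ and put $\psi_0=0$. Multiplying (13) by $\psi_j$ and summing gives $\sum_{(i,j)}w_{ij}\big((1-\theta_{ij})\psi_j-\psi_i\big)\ge0$. Therefore

$$\sum_{\{i,j\}}s_{ij}x_{ij}\le\sum_{(i,j)}w_{ij}\big(s_{ij}+(1-\theta_{ij})\psi_j-\psi_i\big).$$

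For $i=0$, the bracket equals $-U_j(0)+\chi_j+\kappa r_j\le\kappa r_j$. For an inner arc, (22) bounds it by $\kappa(r_j-r_i)+2\kappa(r_i-r_j)^+=\kappa|r_i-r_j|$. $\square$

### 4.3. Arbitrary Demands

*Proof of Theorem 2 in case (a).* Here $\kappa=1$. Measure demands and loads in units of $Q$, so that $Q=1$. We take

$$\chi_j=2\int_0^{1/2}U_j(L)\,dL.$$

Clearly $\chi_j\le U_j(0)$. Pairing $L$ with $a+b-L$ in (17) shows that

$$\int_a^bU_j(L)\,dL\ge0\qquad\text{if }0\le a\le b\text{ and }a+b\le1-q_j.\tag{23}$$

We first bound $\psi_j=r_j+\chi_j$ from below.

*Nodes with $q_j\ge1/2$.* We claim that $U_j(L)\ge-r_j$ for $L\le1/2$. If the walk $(0,j)$ is optimal, then $U_j(L)=U_j(0)\ge0$ by (17). Otherwise, an optimal walk ends with an inner arc $(i,j)$, and $U_j(L)\ge U_i(L-q_i)-s_{ij}$. As $2(L-q_i)\le1-q_i$, inequality (17) gives $U_i(L-q_i)\ge0$. The claim follows from (20).

Use (23) on $[0,1-q_j]$ and the claim on $[1-q_j,1/2]$. We obtain

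$$\chi_j\ge-(2q_j-1)r_j,\qquad\text{that is,}\qquad\psi_j\ge2(1-q_j)r_j.\tag{24}$$

*Nodes with $q_j<1/2$.* Let $h_j=1/2-q_j$, and let $u_j$ be the average of $U_j$ on $[0,h_j]$. By (23) and (16), $0\le u_j\le r_j$. By (23) on $[h_j,1/2]$, we have $\chi_j\ge(1-2q_j)u_j$. Hence

$$\psi_j\ge r_j+(1-2q_j)u_j\ge(1-q_j)(r_j+u_j).\tag{25}$$

So (21) holds for all nodes. Now fix an inner arc $(i,j)$ and put $\mu=\psi_j/(1-q_j)$. Then $\theta_{ij}\psi_j=2q_i\mu$. We verify (22) in two cases.

*Case 1: $q_i\le1/2$.* By (23) for node $i$ on $[1/2-q_i,1/2]$, and then by (18),

$$\chi_i\ge2\int_0^{1/2-q_i}U_i(L)\,dL\ge2\int_{q_i}^{1/2}U_j(L)\,dL+(1-2q_i)s_{ij}.$$

Let $v$ be the average of $U_j$ on $[0,q_i]$. The last inequality says that

$$s_{ij}+\chi_j-\chi_i\le2q_i(s_{ij}+v).$$

It remains to show that $s_{ij}+v\le\mu$. By (20) and (16), both $s_{ij}$ and $v$ are at most $r_j$. If $q_j\ge1/2$, then $\mu\ge2r_j$ by (24), and we are done.

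If $q_j<1/2$, then $\mu\ge r_j+u_j$ by (25). So it is enough that one of $s_{ij}$ and $v$ is at most $u_j$. If $q_i\ge h_j$, then $v\le u_j$ because $U_j$ is nonincreasing. If $q_i<h_j$, then $h_j\le1-2q_j-q_i$, and (19) gives $U_j(L)+U_j(h_j-L)\ge2s_{ij}$ for $L\in[0,h_j]$. Averaging over $L$ gives $s_{ij}\le u_j$.

*Case 2: $q_i>1/2$.* Then $q_j<1/2$, so $\mu\ge r_j$ by (25). Also $\mu\ge\psi_j$. By (20), and by (24) for node $i$,

$$s_{ij}+\chi_j-\chi_i\le\psi_j+(2q_i-1)r_i\le\psi_j+(2q_i-1)r_j+(r_i-r_j)^+\le2q_i\mu+(r_i-r_j)^+.$$

Thus (22) holds in both cases, and Lemma 4 applies. $\square$

### 4.4. Unit Demands and Small Demands

**Lemma 5.** *Let $q^*$ be the largest demand in $N$. Suppose that $H>0$ and $\eta>0$ satisfy*

*(i) $U_j(L)\ge0$ for all $j\in N$ and $0\le L<H+q^*$;*

*(ii) $1-e^{-\eta q_i}\le\theta_{ij}$ for all inner arcs $(i,j)$.*

*Then (15) holds with $\kappa=1/(e^{\eta H}-1)$.*

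*Proof.* Define

$$\chi_j=\kappa\eta\int_0^He^{\eta L}U_j(L)\,dL.$$

The weights integrate to 1. So $0\le\chi_j\le U_j(0)$, and (21) holds. For an inner arc $(i,j)$, inequality (18) gives

$$\chi_i-s_{ij}\ge\kappa\eta\int_0^He^{\eta L}U_j(L+q_i)\,dL=e^{-\eta q_i}\,\kappa\eta\int_{q_i}^{H+q_i}e^{\eta L}U_j(L)\,dL.$$

Write the last integral as $\int_0^H+\int_H^{H+q_i}-\int_0^{q_i}$. The second term is nonnegative by (i). In the third we use $U_j\le r_j$. This gives

$$\chi_i-s_{ij}\ge e^{-\eta q_i}\big(\chi_j-\kappa(e^{\eta q_i}-1)r_j\big)=\chi_j-(1-e^{-\eta q_i})\psi_j.$$

By (ii), inequality (22) holds, and Lemma 4 applies. $\square$

*Proof of Theorem 2 in case (b).* Suppose first that $Q\ge3$. Take $H=(Q-2)/2$ and $\eta=2/(Q-2)$, so that $\kappa=1/(e-1)$. If $L<H+1=Q/2$, then $2\lfloor L\rfloor\le Q-1$. Hence $U_j(L)=U_j(\lfloor L\rfloor)\ge0$ by (17), which is (i). The elementary inequality $e^{-\eta}\ge(2-\eta)/(2+\eta)$ gives

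$$1-e^{-\eta}\le\frac{2\eta}{2+\eta}=\frac{2}{Q-1}=\theta_{ij},$$

which is (ii).

If $Q\le2$, apply Lemma 4 with $\chi_j=U_j(0)\ge0$. Inner arcs exist only if $Q=2$, and then $\theta_{ij}=2$. The route $(0,i,j,0)$ gives $s_{ij}\le\chi_i+\chi_j$, which implies (22). $\square$

*Proof of Theorem 2 in case (c).* Take $H=(1-3\delta)Q/2$ and $\eta=2/Q$. Then $H+q^*\le(1-\delta)Q/2\le(Q-q_j)/2$, so (i) follows from (17). Condition (ii) holds because $1-e^{-\eta q_i}\le2q_i/Q\le\theta_{ij}$. Finally, $1+\kappa=1/(1-e^{-(1-3\delta)})$. $\square$

This completes the proofs of Theorems 1 and 2. Note that (14) is more precise than the ratio. The gain is at most $C-1$ times the fixed costs plus the distance that the flow solution moves toward or away from the origin.

## 5. Worst-Case Instances

**Theorem 3.** *For every $\epsilon>0$, there are instances with one vehicle type and with symmetric distances satisfying the triangle inequality such that*

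*(a) $LP_7>(2-\epsilon)\,LP_6(P^*)$;*

*(b) all demands equal 1 and $LP_7>\big(\frac{e}{e-1}-\epsilon\big)LP_6(P^*)$.*

*In (b), the capacity can be taken arbitrarily large.*

We have $LP_6\le LP_6(P^*)$ and $LP_7\le LP_7(P^*)$. So the constants in cases (a) and (b) of Theorem 1 are best possible both for $P=D$ and for $P=P^*$. The constant in case (c) has the right limit as $\delta\to0$.

In both constructions the demand nodes form classes $1,\dots,T$, and the origin forms class 0. Class $t\ge1$ has $mn_t$ nodes, each of demand $\hat q_t<Q$, where $m$ is a large integer. Put $\hat q_0=0$. An arc between different classes $t'$ and $t$ has a cost $\hat c_{t't}$ that depends only on the classes. The following lemma shows that inequalities (9) have little effect when $m$ is large.

**Lemma 6.** *Let $W_{t't}\ge0$ be numbers that vanish unless $t\ge1$, $t'\ne t$ and $\hat q_{t'}+\hat q_t\le Q$. Suppose that, for $t=1,\dots,T$,*

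$$\sum_{t'}(W_{t't}+W_{tt'})=2n_t,\qquad\sum_{t'}(Q-\hat q_{t'}-\hat q_t)W_{t't}\ge(Q-\hat q_t)n_t.\tag{26}$$

*Let $\Gamma=\sum_{t',t}\hat c_{t't}W_{t't}$. Then $\limsup_{m\to\infty}LP_6(P^*)/m\le\Gamma$.*

*Proof.* Spread the weight $mW_{t't}$ evenly over the arcs from class $t'$ to class $t$. By (26), this is a good orientation of a vector $x$ with all $z_j=1$ and $c(x)=m\Gamma$. Each inner edge has value $O(1/m)$.

For $S\subseteq N$, let $x[S]$ be the total value of the edges inside $S$, and let $\phi(S)=|S|-q(S)/Q$. By (12) and the degree equations, $x[S]\le\phi(S)$. Also $\phi(S)\ge|S|/Q$, since demands are at most $Q-1$.

Let $x^0$ be the edge vector of the solution that serves every node by its own trip. For $0<\sigma<1$, put $x^\sigma=(1-\sigma)x+\sigma x^0$. This vector has a good orientation. By Lemma 1 and the projection result, $y=x^\sigma/2$ is feasible for the relaxation of $HVRP_6$. For this solution, (9) reads $(1-\sigma)x[S]\le\lfloor\phi(S)\rfloor$.

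If $|S|\ge Q/\sigma$, then $(1-\sigma)\phi(S)\le\phi(S)-1$, so the inequality holds. If $m$ is large enough, then $x[S]\le1$ for all smaller sets $S$. If such a set contains an inner edge $\{i,j\}$, then $q_i+q_j\le Q$ and so $\phi(S)\ge1$. If it contains none, then $x[S]=0$. Thus (9) holds for all $S$.

The value $c(x^0)/m$ does not depend on $m$. Letting $\sigma\to0$ proves the lemma. $\square$

*Proof of Theorem 3.* (a) Let $M\ge2$ be an integer and $Q=2M-1$. All distances are zero and the fixed cost is 1. There are two classes, with

$$\hat q_1=M,\quad n_1=2(M-1),\qquad\hat q_2=1,\quad n_2=M.$$

Take $W_{01}=W_{12}=2(M-1)$ and $W_{02}=2$, and let the other values be zero. All conditions in (26) hold with equality, and $\Gamma=M$.

Every $q$-route costs 1 and makes at most one visit to class 1. So $LP_7\ge2m(M-1)$. By Lemma 6, the lower limit of $LP_7/LP_6(P^*)$ as $m\to\infty$ is at least $2-2/M$. Now let $M$ grow.

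(b) Let $Q=2h$ with an integer $h\ge2$. The fixed cost is zero and all demands are 1. Two different nodes in classes $t$ and $t'$ are at distance $\max\{1,|t-t'|\}$. This is a metric. Put

$$\gamma=\frac{Q-3}{Q-1},\qquad W_t=2(Q-1)^T\gamma^{t-1}\quad(1\le t\le T),\qquad W_{T+1}=0.$$

Then $n_t=(W_t+W_{t+1})/2$ is a positive integer. Take $W_{t-1,t}=W_t$ for $1\le t\le T$, and let the other values be zero. Conditions (26) hold, because

$$(Q-1)n_t\le(Q-1)\frac{1+\gamma}{2}W_t=(Q-2)W_t.$$

Moreover, $\Gamma=\sum_{t=1}^TW_t$.

To bound $LP_7$, give each node of class $t$ the price $\pi_t=\lceil t/h\rceil$. Consider a $q$-route. Let $J$ be the largest price on it, and let $\nu$ be the number of its visits with price $J$. The route makes at most $2h$ visits, so its total price is at most $2h(J-1)+\nu$.

The first and the last visit of price $J$ are each at distance at least $h(J-1)+1$ from the origin. Between them the route has at least $\nu-1$ arcs, each of length at least 1. So the route costs at least $2h(J-1)+\nu+1$, which exceeds its total price. It follows that

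$$LP_7\ge m\sum_{t=1}^Tn_t\pi_t=m\sum_{t=1}^TW_t\,\frac{\pi_{t-1}+\pi_t}{2}\ge m\sum_{t=1}^TW_t\pi_{t-1}.$$

By Lemma 6, the lower limit of $LP_7/LP_6(P^*)$ as $m\to\infty$ is at least $\sum_tW_t\pi_{t-1}/\sum_tW_t$. As $T\to\infty$, this quotient tends to

$$(1-\gamma)\sum_{t\ge0}\gamma^t\left\lceil\frac th\right\rceil=\sum_{j\ge0}\gamma^{jh+1}=\frac{\gamma}{1-\gamma^h}.$$

As $h\to\infty$, we have $\gamma\to1$ and $\gamma^h\to1/e$. So the last expression tends to $e/(e-1)$. $\square$

## 6. Concluding Remarks

For symmetric metric distances and an unlimited fleet, the two disaggregation steps have very different worst cases. Separating the flow by vehicle type can improve the bound by an arbitrarily large factor. Separating it further by load gains at most a factor of 2, or $e/(e-1)$ for unit demands. The same is true after admissible cuts are added. These are worst-case statements, and they do not predict the gaps on benchmark instances.

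Theorem 1 measures the value of knowing the load exactly. It does not cover cuts written in the load-indexed variables, such as those of [17]. It also does not extend as stated to routes with cycle elimination, such as the $ng$-routes of [3].

To see the latter, take the nodes of Proposition 2 with a single type of capacity $n$ and no fixed cost. The values $w_{01}=w_{02}=4/n$, $w_{12}=w_{21}=1-2/n$ and $w_{0j}=2$ for $j\ge3$ form a good orientation, so $LP_6\le8/n$. A route without 2-cycles makes at most two consecutive visits to $\{1,2\}$, and pays 2 for each such excursion. So the bound from these routes is at least 2.

We have not determined the exact constants for asymmetric distances. Our proof uses symmetry in Lemma 1 and in inequality (17). The exact dependence of the ratio on $\delta$ also remains open.

## References

1. Altinkemer, K., Gavish, B.: Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Research Letters* **6**, 149–158 (1987)
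2. Baldacci, R., Hadjiconstantinou, E., Mingozzi, A.: An exact algorithm for the capacitated vehicle routing problem based on a two-commodity network flow formulation. *Operations Research* **52**, 723–738 (2004)
3. Baldacci, R., Mingozzi, A., Roberti, R.: New route relaxation and pricing strategies for the vehicle routing problem. *Operations Research* **59**, 1269–1283 (2011)
4. Blauth, J., Traub, V., Vygen, J.: Improving the approximation ratio for capacitated vehicle routing. arXiv:2011.05235 (2020)
5. Choi, E., Tcha, D.-W.: A column generation approach to the heterogeneous fleet vehicle routing problem. *Computers & Operations Research* **34**, 2080–2095 (2007)
6. Christofides, N., Mingozzi, A., Toth, P.: Exact algorithms for the vehicle routing problem, based on spanning tree and shortest path relaxations. *Mathematical Programming* **20**, 255–282 (1981)
7. Dollevoet, T., Munari, P., Spliet, R.: A $p$-step formulation for the capacitated vehicle routing problem. Econometric Institute Report EI-2020-01, Erasmus University Rotterdam, 2020
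8. Fukasawa, R., Longo, H., Lysgaard, J., Poggi de Aragão, M., Reis, M., Uchoa, E., Werneck, R.F.: Robust branch-and-cut-and-price for the capacitated vehicle routing problem. *Mathematical Programming* **106**, 491–511 (2006)
9. Gavish, B., Graves, S.C.: The traveling salesman problem and related problems. Working Paper 7905, Graduate School of Management, University of Rochester, 1979
10. Godinho, M.T., Gouveia, L., Magnanti, T.L.: Combined route capacity and route length models for unit demand vehicle routing problems. *Discrete Optimization* **5**, 350–372 (2008)
11. Gouveia, L.: A result on projection for the vehicle routing problem. *European Journal of Operational Research* **85**, 610–624 (1995)
12. Haimovich, M., Rinnooy Kan, A.H.G.: Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* **10**, 527–542 (1985)
13. Letchford, A.N., Salazar-González, J.J.: Projection results for vehicle routing. *Mathematical Programming* **105**, 251–274 (2006)
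14. Letchford, A.N., Salazar-González, J.J.: Stronger multi-commodity flow formulations of the capacitated vehicle routing problem. *European Journal of Operational Research* **244**, 730–738 (2015)
15. Letchford, A.N., Salazar-González, J.J.: The capacitated vehicle routing problem: Stronger bounds in pseudo-polynomial time. *European Journal of Operational Research* **272**, 24–31 (2019)
16. Pessoa, A., Sadykov, R., Uchoa, E.: Enhanced branch-cut-and-price algorithm for heterogeneous fleet vehicle routing problems. *European Journal of Operational Research* **270**, 530–543 (2018)
17. Pessoa, A., Uchoa, E., Poggi de Aragão, M.: A robust branch-cut-and-price algorithm for the heterogeneous fleet vehicle routing problem. *Networks* **54**, 167–177 (2009)
18. Yaman, H.: Formulations and valid inequalities for the heterogeneous vehicle routing problem. *Mathematical Programming* **106**, 365–390 (2006)
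19. Yarkony, J., van Hoeve, W.-J., Karahalios, A., Karyamsetty, M., Khalilpourazari, S., Rousseau, L.-M., Zhu, X.: Strengthening compact vehicle routing formulations through arc-flow aggregation and refinement. arXiv:2611.20310 (2026)
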